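\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\dl}{{\delta}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Lower Bounds for Methods that Average Tikhonov Solutions
of Ill-conditioned Linear Algebraic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dynamical Systems Method (DSM) scheme of Indratno and Ramm returns a
convex combination of Tikhonov solutions. We determine how much a method
of this kind can gain over a single Tikhonov solution, when its weights
and its stopping rule may depend on the data in any way. For every matrix
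and every symmetrically distributed noise, its mean squared error is at
least one half of that of Tikhonov regularization with the
error-minimizing parameter. Over all matrices and all such methods the
constant is sharp, already for noise uniformly distributed on a sphere.
The bound follows from a deterministic inequality for a pair of opposite
noise vectors, valid for every ordered family of filters. A randomized
Tikhonov parameter, computed from the weights alone, loses at most a
factor 3 in mean squared error under symmetric noise. No rule that sees
only the matrix, the data and the noise bound can guarantee a smaller
factor. In the worst case over a ball of noise vectors, averaging gains
nothing over the best fixed parameter.
\end{abstract}

\section{Introduction}
Let $A:\R^m\to\R^m$ be a matrix of rank $r\ge1$, and let $y$ be the
minimal-norm solution of a solvable system
\begin{equation}\label{eq}
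Au=f.
\end{equation}
The available data are $f_\dl=f+e$, where $e$ is the noise. A bound
$\|e\|\le\dl$ in the Euclidean norm may also be given. Fix a singular
system $Av_i=\sigma_iz_i$, $\sigma_1\ge\dots\ge\sigma_r>0$, and put
\[
s_i:=\sigma_i^2,\qquad y_i:=\langle y,v_i\rangle,\qquad
\xi_i:=\langle e,z_i\rangle/\sigma_i .
\]
If $A$ is ill-conditioned, some $\xi_i$ are large and have to be damped.
A \emph{filter} $\phi\in[0,1]^r$ defines the approximation
$u[\phi]:=\sum_i\phi_i\sigma_i^{-1}\langle f_\dl,z_i\rangle v_i$, and
\begin{equation}\label{err}
\|u[\phi]-y\|^2=\sum_{i=1}^r\big((1-\phi_i)y_i-\phi_i\xi_i\big)^2 .
\end{equation}
Tikhonov, or variational, regularization is the case
\begin{equation}\label{tik}
w_a:=(A^*A+aI)^{-1}A^*f_\dl=u[\ell(a)],\qquad
\ell_i(a):=\frac{s_i}{s_i+a}.
\end{equation}
We include the limits $w_0=A^+f_\dl$ and $w_\infty=0$.

The version of the DSM (see \cite{Ramm}) studied by Indratno and Ramm
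\cite{IR} solves $\dot u=-u+w_{a(t)}$, $u(0)=0$, so that
\begin{equation}\label{dsm}
u(t)=e^{-t}w_\infty+\int_0^te^{-(t-s)}w_{a(s)}\,ds .
\end{equation}
A geometric step function $a(t)$ gives their first scheme,
\begin{equation}\label{is1}
u_{n+1}=qu_n+(1-q)w_{\alpha_0q^{n+1}},\qquad u_0=0,\quad q\in(0,1).
\end{equation}
They prove convergence under a discrepancy-type stopping rule, and in two
of their three test problems \eqref{is1} has a smaller error than
Tikhonov regularization. In these tests the noise is drawn uniformly from
a sphere, and the Tikhonov parameter is chosen by the discrepancy
principle. They end by asking how $q$ should be chosen. This leads to the
question treated here: how much accuracy can be gained by the averaging
in \eqref{dsm}, if $q$, the whole function $a(t)$ and the stopping rule
are all at our disposal?

By an \emph{averaging method} we mean a measurable assignment, to the
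input $(A,f_\dl,\dl)$, of a probability measure $p$ on $[0,\infty]$. Its
output is $u_p:=\int w_a\,dp(a)$. Formulas \eqref{dsm} and \eqref{is1},
with any stopping rule, define averaging methods. Let
\begin{equation}\label{SH}
S(e):=\min_{0\le a\le\infty}\|w_a-y\|,\qquad
H(e):=\min_{p}\|u_p-y\| .
\end{equation}
These are the distances from $y$ to the Tikhonov curve and to its convex
hull. The number $H(e)$ is also the infimum of the error of \eqref{dsm}
over all nonincreasing step functions $a(t)>0$ and all stopping times.
Indeed, positive weights $p_0,\dots,p_n$ at the points
$\infty>a_1>\dots>a_n>0$ are obtained by taking $a(t)=a_j$ on
$(t_{j-1},t_j]$, where $t_0=0$ and $e^{t_j-t_n}=p_0+\dots+p_j$.

For a single noise vector one can have $H(e)=0<S(e)$. Our main result,
\thmref{main}, shows that such a gain is paid for at the opposite noise
vector: for all $A$, $y$ and $e$,
\begin{equation}\label{refl}
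S(e)^2+S(-e)^2\le2\big(H(e)^2+H(-e)^2\big).
\end{equation}
Call a random noise \emph{symmetric} if $e$ and $-e$ have the same
distribution. For such noise, \eqref{refl} gives
\begin{equation}\label{half}
\E\|u_p-y\|^2\ \ge\ \tfrac12\,\E\min_a\|w_a-y\|^2
\end{equation}
for every averaging method. No independence, moment or smoothness
assumption is made. As a bound for all matrices and all averaging
methods, \eqref{half} is sharp even for the noise used in \cite{IR}
(\thmref{sphere}).

The parameter on the right of \eqref{half} depends on $y$. One can do
without it at a known price. If $\hat a$ is drawn at random from the
middle third of the measure $p$, then, for symmetric noise,
\begin{equation}\label{three}
\E\|w_{\hat a}-y\|^2\le3\,\E\|u_p-y\|^2
\end{equation}
(\thmref{conv}). No rule that uses only $A$, $f_\dl$ and $\dl$ can
guarantee a smaller constant for all symmetric noise distributions
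(\thmref{sharp3}). Finally, in the deterministic model $\|e\|\le\dl$, in
which the theorems of \cite{IR} are stated, averaging does not lower the
worst-case error at all (\thmref{worst}):
\begin{equation}\label{one}
\max_{\|e\|\le\dl}H(e)=\max_{\|e\|\le\dl}S(e)
=\min_a\max_{\|e\|\le\dl}\|w_a-y\| .
\end{equation}

Let us describe the earlier work. Combinations of Tikhonov solutions with
weights of both signs can improve the order of convergence, see
\cite{HPR}, \cite{Kin}; we are concerned with nonnegative weights.
Ordered families of filters were studied by Kneip \cite{Kn}. Bellec and
Yang \cite{BY} show that a data-driven convex combination of such filters
predicts almost as well as the best one, which is the direction opposite
to ours. The possible gain from averaging has been studied for nested
least-squares estimators with non-random weights in \cite{PY} and
\cite{XZ}. In that setting the factor 2 is known. It reflects the
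inequality $\min(\alpha,\beta)\le2\alpha\beta/(\alpha+\beta)$, which
compares ideal projection with ideal shrinkage \cite{DJ}. In \cite{DFKU}
the risk of a truncated singular value decomposition is bounded by four
times the risk of Tikhonov regularization with a fixed parameter.

These factors come from splitting the mean squared error into bias and
variance. That splitting is lost when the weights depend on the data, as
they do under any a posteriori stopping rule, because the two terms in
\eqref{err} can then be made to cancel. In fact \eqref{half} fails, with
any positive constant, if the noise is only assumed to have mean zero
(Section~\ref{geo}). The new point in \eqref{refl} is that, under
symmetry, cancellation and averaging together cannot gain more than the
factor 2 which averaging alone can gain. As for \eqref{one}, the quantity
$\max_eS(e)$ is estimated up to constant factors in \cite{RH} and
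\cite{AEHS}. The use of a Lagrange multiplier to compute a worst-case
error is standard in optimal recovery \cite{MM}. To our knowledge,
relations \eqref{refl}--\eqref{one} are new.

Inequalities \eqref{refl}--\eqref{three} are derived in Section 2. In
Section 3 we obtain a sharp lower bound for the second scheme of
\cite{IR}. Section 4 deals with worst-case noise. The examples in
Section 5 show that the constants 2 and 3 cannot be decreased.

\section{Derivation of the lower bound}
Suppose that weights $p^+$ are used for the noise $e$ and weights $p^-$
for the noise $-e$. We shall construct from them two distributions
$\pi^+,\pi^-$ of a single parameter, and compare the errors one singular
vector at a time. Each of $\pi^\pm$ depends on both $p^+$ and $p^-$, and
on nothing else.

For $h^+,h^-\in[-1,1]$ define
\begin{gather*}
\Sigma:=\min\{2,\max\{0,1+h^++h^-\}\},\\
D:=\begin{cases}\sgn(h^+)\min\{|h^+|,|h^-|\},&h^+h^-<0,\\
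0,&h^+h^-\ge0,\end{cases}\\
G^\pm:=\tfrac12(\Sigma\pm D),\qquad k:=h^+-h^--D .
\end{gather*}

\begin{lem}\label{lemG}
\textup{a)} The functions $G^\pm$ are nondecreasing in each variable,
$G^\pm(-1,-1)=0$, and $G^\pm(1,1)=1$.

\textup{b)} One has $G^-\le1+h^-$, $\ k\le1+h^+$, and
$k^2\le(h^+)^2+(h^-)^2$.

\textup{c)} Interchanging $h^+$ and $h^-$ interchanges $G^+$ and $G^-$.
Changing the signs of both variables replaces $G^\pm$ by $1-G^\pm$.
\end{lem}
\begin{proof}
The functions $G^\pm$ are continuous. Where $h^+h^-\ge0$ they equal
$\Sigma/2$. Where $h^+h^-\le0$ one has $\Sigma=1+h^++h^-$, and $D$ is
1-Lipschitz in each variable. This gives a); in particular
$0\le G^\pm\le1$. If $h^-<0$, then $G^-\le G^-(1,h^-)=1+h^-$, and if
$h^-\ge0$, then $G^-\le1\le1+h^-$. Hence
$k=h^+-h^-+G^--G^+\le1+h^+$. Considering the two cases in the definition
of $D$, one finds $|k|\le\max\{|h^+|,|h^-|\}$, which completes b). Both
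operations in c) change the sign of $D$. The first preserves $\Sigma$,
and the second replaces it by $2-\Sigma$.
\end{proof}

Let $p^+,p^-$ be probability vectors on $\{1,\dots,n\}$. By
\lemref{lemG}~a), the relations
\begin{equation}\label{pi}
\sum_{i>j}\pi_i^\pm=G^\pm\Big(2\sum_{i>j}p_i^+-1,\ 2\sum_{i>j}p_i^--1\Big),
\qquad0\le j\le n,
\end{equation}
define probability vectors $\pi^\pm$. By c), this construction commutes
with interchanging the labels $+$ and $-$, and with reversing the order
of $\{1,\dots,n\}$. We write $p[x]:=\sum_jp_jx_j$. Functions of a vector
$x$ are taken componentwise.

In the next two lemmas $b\ge0$ and $0\le x_1\le\dots\le x_n$ are fixed.
Put
\[
X^\pm:=p^\pm[x],\qquad M:=\max\{x_j:\ \pi_j^++\pi_j^->0\},
\]
\[
\Phi(\lambda):=2(b-X^+)^2+2(b+\lambda X^-)^2
-\pi^+[(b-x)^2]-\pi^-[(b+\lambda x)^2].
\]
For $t\ge0$ let $h^\pm(t):=2\sum_{x_j>t}p_j^\pm-1$, and regard
$\Sigma,D,G^\pm,k$ as functions of $t$. The set $\{j:x_j>t\}$ is a final
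segment of $\{1,\dots,n\}$, so $G^\pm(t)=\sum_{x_j>t}\pi_j^\pm$. Thus
$G^\pm(t)=0$ for $t\ge M$. For $0\le t<M$ one has $\Sigma(t)>0$, and
therefore
\begin{equation}\label{Sig}
\Sigma(t)\le1+h^+(t)+h^-(t),\qquad0\le t<M.
\end{equation}

\begin{lem}\label{lem1}
One has $\Phi(1)\ge0$.
\end{lem}
\begin{proof}
All integrals in this proof are over $[0,M]$. Let $h$ be a nonincreasing
function with values in $[-1,1]$, and let $Y:=\frac12\int(1+h)\,dt$. By
monotonicity, $\iint|h(t)-h(t')|\,dt\,dt'=2\int(M-2t)h\,dt$. Since
$|h(t)-h(t')|\ge\frac12(h(t)-h(t'))^2$, it follows that
\begin{equation}\label{key}
\begin{split}
2Y^2-\int2t\big(\tfrac12+h\big)dt
&=\frac12\Big(\int h\,dt\Big)^2+\int(M-2t)h\,dt\\
&=\frac12\iint\big(h(t)h(t')+|h(t)-h(t')|\big)dt\,dt'\\
&\ge\frac M2\int h^2dt .
\end{split}
\end{equation}
Put $Y^\pm:=\frac12\int(1+h^\pm)\,dt=p^\pm[\min(x,M)]$ and
$Z:=\frac12\int k\,dt$. By \lemref{lemG}~b) and the Cauchy--Schwarz
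inequality,
\begin{equation}\label{Z}
Z\le Y^+\le X^+,\quad\ 0\le Y^-\le X^-,\quad\
2Z^2\le\frac M2\int\big((h^+)^2+(h^-)^2\big)dt .
\end{equation}
Next,
\[
N:=\pi^+[(b-x)^2]+\pi^-[(b+x)^2]=2b^2-2b\int D\,dt+\int2t\,\Sigma\,dt .
\]
We use \eqref{Sig}, then \eqref{key} for $h=h^\pm$, and then \eqref{Z}:
\begin{align*}
2(b-Y^+)^2+2(b+Y^-)^2-N
&\ge2b^2-2b\int k\,dt+\frac M2\int\big((h^+)^2+(h^-)^2\big)dt\\
&\ge2(b-Z)^2 .
\end{align*}
The number $Y^+$ lies between $Z$ and $X^+$, so
$(b-Y^+)^2\le(b-Z)^2+(b-X^+)^2$. Also $(b+Y^-)^2\le(b+X^-)^2$. Hence
$N\le2(b-X^+)^2+2(b+X^-)^2$, as claimed.
\end{proof}

\begin{lem}\label{lem2}
If $0\le\lambda\le1$ and $(1-\lambda)M\le2b$, then $\Phi(\lambda)\ge0$.
\end{lem}
\begin{proof}
The admissible $\lambda$ form an interval $[\lambda_0,1]$. The function
$\Phi$ is a polynomial of degree at most two, and its coefficient of
$\lambda$ is
\[
2b\big(2X^--\pi^-[x]\big)=2b\int_0^\infty(1+h^--G^-)\,dt\ge0 .
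\]
So $\Phi$ is either nondecreasing on $[0,\infty)$ or concave. In both
cases its minimum on $[\lambda_0,1]$ is attained at an endpoint. By
\lemref{lem1}, it remains to show that $\Phi(\lambda_0)\ge0$.

If $M\le2b$, then $\lambda_0=0$ and $\pi^+[(b-x)^2]\le b^2$, so
$\Phi(0)\ge0$.

If $M>2b$, then $2b+\lambda_0M=M$. For $0\le t\le M$ both
\[
(b-t)^2=b^2+t(t-2b)\quad\text{and}\quad
(b+\lambda_0t)^2=b^2+\lambda_0t(2b+\lambda_0t)
\]
are at most $b^2+\lambda_0Mt$. By \eqref{Sig},
$\pi^+[x]+\pi^-[x]=\int_0^M\Sigma\,dt\le2X^++2X^--M$. Consequently,
\begin{align*}
\Phi(\lambda_0)&\ge2(b-X^+)^2+2(b+\lambda_0X^-)^2-2b^2
-\lambda_0M(2X^++2X^--M)\\
&=\tfrac12(2X^+-M)^2+\tfrac12\lambda_0^2(2X^--M)^2\ge0,
\end{align*}
where the equality is obtained by substituting $2b=(1-\lambda_0)M$.
\end{proof}

\begin{lem}\label{lem3}
Let $b,\xi\in\R$, $0\le\theta_1\le\dots\le\theta_n\le1$, and
$\rho_j^\pm:=(1-\theta_j)b\mp\theta_j\xi$. Then
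\begin{equation}\label{scalar}
\pi^+[(\rho^+)^2]+\pi^-[(\rho^-)^2]
\le2\big(p^+[\rho^+]\big)^2+2\big(p^-[\rho^-]\big)^2 .
\end{equation}
\end{lem}
\begin{proof}
Each of the following operations preserves \eqref{pi} and both sides of
\eqref{scalar}:
\begin{itemize}
\item[(i)] changing the signs of both $b$ and $\xi$;
\item[(ii)] changing the sign of $\xi$ and interchanging the labels $+$
and $-$;
\item[(iii)] interchanging $b$ and $\xi$, replacing $\theta$ by
$1-\theta$, and reversing the order of the indices.
\end{itemize}
Hence we may assume $0\le b\le\xi$. We may also assume $\xi>0$, since
otherwise $\rho^\pm=0$. Put $x:=(b+\xi)\theta$ and
$\lambda:=(\xi-b)/(\xi+b)$. Then $\rho^+=b-x$, $\rho^-=b+\lambda x$, and
$(1-\lambda)M\le(1-\lambda)(b+\xi)=2b$. Now \lemref{lem2} gives
\eqref{scalar}.
\end{proof}

A set $\LL\subset[0,1]^r$ of filters is called \emph{ordered} if any two
of its elements are comparable componentwise. For a nonempty compact
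$\LL$ let
\[
S_\LL(e):=\min_{\phi\in\LL}\|u[\phi]-y\|,\qquad
H_\LL(e):=\min_{\phi\in\conv\LL}\|u[\phi]-y\| .
\]
Both functions are continuous in $e$. The Tikhonov filters
$\{\ell(a):0\le a\le\infty\}$ form a compact ordered set, for which
$S_\LL$ and $H_\LL$ are the functions in \eqref{SH}.

\begin{thm}\label{main}
Let $\LL$ be a nonempty compact ordered set of filters. Then for all $A$,
$y\perp\mathcal N(A)$ and $e$,
\begin{equation}\label{mainin}
S_\LL(e)^2+S_\LL(-e)^2\le2\big(H_\LL(e)^2+H_\LL(-e)^2\big).
\end{equation}
If $e$ is a symmetric random vector, then
\begin{equation}\label{mainE}
\E S_\LL(e)^\gamma\le2\,\E H_\LL(e)^\gamma,\qquad0<\gamma\le2 .
\end{equation}
In particular, \eqref{half} holds for every averaging method.
\end{thm}
\begin{proof}
The filters at which $H_\LL(e)$ and $H_\LL(-e)$ are attained are convex
combinations, with weights $p^+$ and $p^-$, of one finite list
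$\phi^{(1)}\le\dots\le\phi^{(n)}$ of elements of $\LL$. Define $\pi^\pm$
by \eqref{pi}. Apply \lemref{lem3} with $b=y_i$, $\xi=\xi_i$,
$\theta_j=\phi_i^{(j)}$, and sum over $i$. By \eqref{err}, the right side
becomes the right side of \eqref{mainin}. The two terms on the left
become the $\pi^\pm$-means of the squared errors of $u[\phi^{(j)}]$ for
the noise $\pm e$, and these are at least $S_\LL(\pm e)^2$. This proves
\eqref{mainin}.

Write $S_\pm:=S_\LL(\pm e)$ and $H_\pm:=H_\LL(\pm e)$. The function
$t^{\gamma/2}$ is concave and subadditive, so
\[
S_+^\gamma+S_-^\gamma\le2^{1-\gamma/2}(S_+^2+S_-^2)^{\gamma/2}
\le2(H_+^2+H_-^2)^{\gamma/2}\le2(H_+^\gamma+H_-^\gamma).
\]
Taking expectations gives \eqref{mainE}. Finally, $\|u_p-y\|\ge H(e)$ for
every $p$.
\end{proof}

\subsection{Choice of the regularization parameter}
We now turn an averaging method into a choice of the Tikhonov parameter
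which needs neither $y$ nor the data $f-e$.

\begin{lem}\label{third}
Let $b,\xi\in\R$, let $\theta:(0,1)\to[0,1]$ be monotone, and let
$\rho:=(1-\theta)b-\theta\xi$. Then
\begin{equation}\label{thirdin}
3\int_{1/3}^{2/3}\rho^2dt\le3\Big(\int_0^1\rho\,dt\Big)^2
+2\sgn(b\xi)\min\{b^2,\xi^2\}.
\end{equation}
\end{lem}
\begin{proof}
The statement is invariant under the substitutions
$(b,\xi,\theta)\mapsto(\xi,b,1-\theta)$, $(b,\xi)\mapsto(-b,-\xi)$ and
$t\mapsto1-t$. So we may assume that $0\le b\le|\xi|$ and that $\theta$
is nondecreasing. Put $x:=|b+\xi|\theta$, $X:=\int_0^1x\,dt$,
$M:=x(2/3)$ and $W:=3\int_{1/3}^{2/3}x\,dt$. Then $0\le x\le M$ on
$[1/3,2/3]$. Since $x\ge M$ on $[2/3,1)$, we have $0\le W\le3X-M$.

Let $\xi>0$. Then $\rho=b-x$, and the left side of \eqref{thirdin} is at
most $b^2+(M-2b)W$. If $M\le2b$, this is at most $b^2$, which suffices.
Otherwise it is at most
\[
b^2+(M-2b)(3X-M)\le b^2+\tfrac14\big(3(X-b)+b\big)^2\le3(X-b)^2+2b^2 .
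\]
Let $\xi\le0$. Then $\rho=b+x$, and the left side is at most
\[
b^2+2bW+MW\le b^2+6bX+\tfrac94X^2\le3(b+X)^2-2b^2 .
\]
In both cases \eqref{thirdin} follows.
\end{proof}

The resulting rule consists of three steps.
\begin{itemize}
\item[Step 1.] Run the averaging method, with its own stopping rule, and
record its measure $p$.
\item[Step 2.] Draw $U$ uniformly from $[1/3,2/3]$, independently of the
noise.
\item[Step 3.] Return $w_{\hat a}$, where $\hat a:=a_p(U)$ and
$a_p(t):=\min\{a:\ p([0,a])\ge t\}$.
\end{itemize}

\begin{thm}\label{conv}
For every averaging method, all $A$ and $y\perp\mathcal N(A)$, and every
symmetric noise, this rule satisfies \eqref{three}.
\end{thm}
\begin{proof}
Fix $e$. We have $u_p=\int_0^1w_{a_p(t)}dt$. Apply \lemref{third} with
$b=y_i$, $\xi=\xi_i$, $\theta(t)=\ell_i(a_p(t))$, and sum over $i$:
\[
\E\big(\|w_{\hat a}-y\|^2\,\big|\,e\big)
\le3\|u_p-y\|^2+2\sum_i\sgn(y_i\xi_i)\min\{y_i^2,\xi_i^2\}.
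\]
The last sum is a bounded odd function of $e$, so its expectation is
zero.
\end{proof}

The comparisons with Tikhonov regularization in \cite{IR} are made with
$q=1/4$. For such $q$ the constant 2 is reached without randomization, by
returning the last Tikhonov solution that \eqref{is1} has computed.

\begin{thm}\label{last}
Let $u_n$ be given by \eqref{is1} with $0<q\le1/4$, where $\alpha_0>0$
and $n\ge1$ are any measurable functions of the data. Then, for symmetric
noise,
\[
\E\|w_{\alpha_0q^n}-y\|^2\le2\,\E\|u_n-y\|^2 .
\]
\end{thm}
\begin{proof}
We can write $u_n=\frac34w_{\alpha_0q^n}+\frac14u[\psi]$ with some
$\psi\in[0,1]^r$. Fix $e$ and $i$, and put $b=y_i$, $\xi=\xi_i$. Let
$\rho_\pm$ and $\mu_\pm$ be the $i$-th coordinates of
$y-w_{\alpha_0q^n}$ and of $y-u_n$ for the noise $\pm e$. It suffices to
show that $\rho_+^2+\rho_-^2\le2(\mu_+^2+\mu_-^2)$.

As in \lemref{lem3}, we may assume $0\le b\le\xi$. Then
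$(1-\theta)b-\theta\xi\le b\le(1-\theta)b+\theta\xi$ for all
$\theta\in[0,1]$. Hence $\rho_+\le b\le\rho_-$,
$\mu_+\le\frac34\rho_++\frac14b$, and
$\mu_-\ge\frac34\rho_-+\frac14b\ge b$. Therefore
\[
\rho_+^2+\rho_-^2\le\max\Big\{b,\frac{4|\mu_+|+b}3\Big\}^2
+\Big(\frac{4\mu_--b}3\Big)^2 .
\]
The right side is a convex function of $b\in[0,\mu_-]$. At $b=0$ it
equals $\frac{16}9(\mu_+^2+\mu_-^2)$. At $b=\mu_-$ it is at most
$2(\mu_+^2+\mu_-^2)$, because
$(4|\mu_+|+\mu_-)^2\le9(2\mu_+^2+\mu_-^2)$.
\end{proof}

\section{The iterated Tikhonov scheme}
The second scheme of \cite{IR} is
\begin{equation}\label{is2}
u_{n+1}=(A^*A+q^nI)^{-1}(q^nu_n+A^*f_\dl),\qquad u_1=0.
\end{equation}
It is a nonstationary iterated Tikhonov method \cite{HG}, and its
iterates need not be convex combinations of the $w_a$. However, the
filter of $u_{n+1}$ is $\phi_i=1-\prod_{j=1}^nq^j/(q^j+s_i)$, so
\begin{equation}\label{mono}
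1\ge\phi_1\ge\dots\ge\phi_r\ge0 .
\end{equation}
Property \eqref{mono} persists if $q^n$ is replaced by any positive
sequence, and also if the iterates are averaged. For all these methods
the comparison is with the truncated singular value decomposition, whose
smallest squared error is
\[
K(e):=\min_{0\le j\le r}\Big(\sum_{i\le j}\xi_i^2+\sum_{i>j}y_i^2\Big).
\]

\begin{thm}\label{tsvd}
Let $u(f_\dl)=u[\phi]$, where $\phi$ is any measurable function of the
data satisfying \eqref{mono}. Then for all $A$, $y\perp\mathcal N(A)$
and $e$,
\begin{equation}\label{tsvdin}
\|u(f+e)-y\|^2+\|u(f-e)-y\|^2\ge K(e).
\end{equation}
For symmetric noise, $\E\|u(f_\dl)-y\|^2\ge\frac12\E K(e)$. For every
$q\in(0,1)$, equality can occur in both bounds for scheme \eqref{is2}.
\end{thm}
\begin{proof}
The filters $(1,\dots,1,0,\dots,0)$ with $0,1,\dots,r$ ones form an
ordered set $\LL$, and $\conv\LL$ is described by \eqref{mono}. By
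\eqref{err}, $S_\LL(\pm e)^2=K(e)$. Thus \eqref{mainin} gives
\eqref{tsvdin}, and the second bound follows by taking expectations.

For equality take $A=\sqrt q\,I$, $y\neq0$, and $e=\pm Ay$ with equal
probabilities. Then $K(e)=\|y\|^2$. The filter of $u_2$ equals $1/2$, and
its two errors are $0$ and $\|y\|$.
\end{proof}

\section{Worst-case noise}
Fix $A$, $y\perp\mathcal N(A)$ and $\dl>0$. Let $\mathcal C$ be the
convex hull of the Tikhonov filters, and put
\[
\Psi(\phi,\omega):=\sum_i\Big((1-\phi_i)|y_i|
+\frac{\phi_i\sqrt{\omega_i}}{\sigma_i}\Big)^2,\qquad
\Omega:=\Big\{\omega\in[0,\infty)^r:\sum_i\omega_i\le\dl^2\Big\}.
\]
The function $\Psi$ is continuous, convex in $\phi\in[0,1]^r$, and
concave in $\omega$. Let $e_\omega:=\sum_i\pm\sqrt{\omega_i}\,z_i$, with
the $i$-th sign opposite to that of $y_i$ (arbitrary if $y_i=0$). By
\eqref{err}, $\Psi(\phi,\omega)$ is the squared error of $u[\phi]$ for
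the noise $e_\omega$, and
\[
R(\phi):=\max_{\|e\|\le\dl}\|u[\phi]-y\|^2
=\max_{\omega\in\Omega}\Psi(\phi,\omega).
\]

\begin{lem}\label{cross}
Let $\phi=\sum_jp_j\ell(a_j)$ be a finite convex combination with
$0<a_j<\infty$. Let $\psi_i=s_i/(s_i+\beta_i)$, where
$0\le\beta_1\le\dots\le\beta_r\le\infty$. Then there is $a\ge0$ such that
$\ell_i(a)$ lies between $\phi_i$ and $\psi_i$ for every $i$.
\end{lem}
\begin{proof}
We have $\phi_i=s_i/(s_i+\alpha_i)$, where $\alpha_i=\alpha(s_i)$ and
$\alpha(s):=\big(\sum_jp_j(s+a_j)^{-1}\big)^{-1}-s>0$. By the
Cauchy--Schwarz inequality,
\[
\alpha'(s)=\frac{\sum_jp_j(s+a_j)^{-2}}
{\big(\sum_jp_j(s+a_j)^{-1}\big)^2}-1\ge0 .
\]
Thus $\alpha_1\ge\dots\ge\alpha_r$. For any $i,j$, either
$\beta_i\le\beta_j$ or $\alpha_i\le\alpha_j$, so
$\min\{\alpha_i,\beta_i\}\le\max\{\alpha_j,\beta_j\}$. Hence
$a:=\max_i\min\{\alpha_i,\beta_i\}$ lies between $\alpha_j$ and $\beta_j$
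for every $j$.
\end{proof}

\begin{lem}\label{dom}
One has $\min_{\phi\in\mathcal C}R(\phi)=\min_aR(\ell(a))$.
\end{lem}
\begin{proof}
Since $R$ is continuous, it is enough to take $\phi$ as in
\lemref{cross} and to find $a$ with $R(\ell(a))\le R(\phi)$. The number
$R(\phi)$ is the value of a concave maximization problem with a strictly
feasible interior point. So there is a Lagrange multiplier $\lambda\ge0$
(see \cite[Theorem 28.2]{Rock}) such that
\[
R(\phi)=\sup_{\omega\ge0}\Big\{\Psi(\phi,\omega)
+\lambda\Big(\dl^2-\sum_i\omega_i\Big)\Big\}
=\lambda\dl^2+\sum_ic_i(\phi_i),
\]
where
\[
c_i(t):=\sup_{z\ge0}\big\{((1-t)|y_i|+tz)^2-\lambda s_iz^2\big\},
\qquad0\le t\le1 .
\]
Each $c_i$ is convex, with values in $[0,\infty]$. We claim that it is
smallest at $\psi_i:=\min\{1,\lambda s_i\}$. If $\lambda s_i\ge1$, then
$c_i(1)=0$. If $\lambda s_i<1$, the choice $z=|y_i|$ gives
$c_i(t)\ge(1-\lambda s_i)y_i^2$ for all $t$. Equality holds at
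$t=\lambda s_i$, because $((1-t)|y_i|+tz)^2\le(1-t)y_i^2+tz^2$. This
proves the claim.

Now $\psi_i=s_i/(s_i+\beta_i)$ with
$\beta_i=\max\{0,\lambda^{-1}-s_i\}$, and $\beta_i=\infty$ if
$\lambda=0$. Take $a$ from \lemref{cross}. By convexity
$c_i(\ell_i(a))\le c_i(\phi_i)$ for all $i$, and hence
\[
R(\ell(a))\le\lambda\dl^2+\sum_ic_i(\ell_i(a))\le R(\phi).\qedhere
\]
\end{proof}

\begin{thm}\label{worst}
Relation \eqref{one} holds for all $A$, $y\perp\mathcal N(A)$ and
$\dl>0$. Thus there is one noise vector of norm at most $\dl$ on which
every averaging method has an error at least as large as the worst-case
error of Tikhonov regularization with the best fixed parameter.
\end{thm}
\begin{proof}
The sets $\mathcal C$ and $\Omega$ are compact and convex, and $\Psi$ is
continuous and convex-concave. By the minimax theorem
\cite[Corollary 37.3.2]{Rock} and \lemref{dom},
\[
\max_{\|e\|\le\dl}H(e)^2
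\ge\max_{\omega\in\Omega}\min_{\phi\in\mathcal C}\Psi(\phi,\omega)
=\min_{\phi\in\mathcal C}R(\phi)=\min_aR(\ell(a)).
\]
On the other hand, $H(e)^2\le S(e)^2\le\min_aR(\ell(a))$ whenever
$\|e\|\le\dl$.
\end{proof}

\section{Examples}
\subsection{Noise uniformly distributed on a sphere}
The constant in \eqref{half} is sharp for the noise used in \cite{IR},
even with fixed weights and a small relative noise level.

\begin{thm}\label{sphere}
Let $m\ge3$, $\tau:=m^{-1/4}$,
\[
A=\operatorname{diag}(\tau^{-1},1,\dots,1,\tau),\qquad
y=(1,0,\dots,0,1),
\]
and let $e$ be uniformly distributed on the unit sphere of $\R^m$. Put
$u:=\frac12(w_0+w_{1/\tau})$. Then $\|e\|/\|f\|\le\tau$, and
\[
\lim_{m\to\infty}\frac{\E S(e)^2}{\E\|u-y\|^2}=2 .
\]
\end{thm}
\begin{proof}
Clearly $\|f\|\ge1/\tau$. The filter of $u$ satisfies
$1-\tau\le\phi_1\le1$ and $\frac12\le\phi_i\le\frac12(1+\tau)$ for
$i\ge2$. Since $\E e_i=0$ and $\E e_i^2=1/m=\tau^4$,
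\[
\E\|u-y\|^2\le\tau^2+\tau^6+\tfrac14+\tfrac14(1+\tau)^2(1+\tau^2)
\longrightarrow\tfrac12 .
\]
If $a\le\tau$, then $\ell_i(a)\ge1-\tau$ for $1<i<m$, and these
coordinates give $\|w_a-y\|\ge(1-\tau)(1-e_1^2-e_m^2)^{1/2}$. If
$a\ge\tau$, then $\ell_m(a)\le\tau$, and the last coordinate gives
$\|w_a-y\|\ge1-\tau-|e_m|$. Hence $S(e)\ge1-\tau-|e_1|-|e_m|$, and
$\E S(e)\ge1-\tau-2\tau^2$. So the lower limit of the ratio is at least
2. By \thmref{main}, the ratio never exceeds 2.
\end{proof}

\subsection{Geometrically decaying singular values}\label{geo}
Let $m\ge2$, $0<\tau<1/4$,
$A=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$, and
$\one:=(1,\dots,1)$. For each $a$, at most one of the numbers $s_i/a$
lies in $(\tau,1/\tau)$. Therefore
\begin{equation}\label{gap}
\ell_i(a)\big(1-\ell_i(a)\big)\le\tau\quad
\text{for at least $m-1$ indices $i$.}
\end{equation}

Take $y=\one$ and $e=A\one$. Then $\frac12(w_0+w_\infty)=y$, so $H(e)=0$,
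whereas
\[
S(e)^2=\min_a\sum_i(1-2\ell_i(a))^2\ge(m-1)(1-4\tau).
\]
For the noise $-e$ the data vanish, and $S(-e)=H(-e)=\sqrt m$. Let the
noise take the values $\pm A\one$ with equal probabilities, and let
$m\to\infty$, $\tau\to0$. We see that the constant 2 in \eqref{mainE} is
sharp for Tikhonov filters, for every $\gamma\in(0,2]$.

Now let the noise equal $A\one$ with probability $1-\eta$, and
$-\frac{1-\eta}\eta A\one$ with probability $\eta$. It has mean zero, but
$\E H^2\le\eta m$ and $\E S^2\ge(1-\eta)(m-1)(1-4\tau)$. As $\eta\to0$,
this shows that symmetry cannot be weakened to mean zero in \eqref{half},
whatever the positive constant.

The same matrices show that the constant in \eqref{three} is optimal.

\begin{thm}\label{sharp3}
For every $c<3$ there are a matrix $A$, a number $\dl>0$ and an averaging
method with the following property. For every rule, possibly randomized,
which chooses $\hat a\in[0,\infty]$ from $(A,f_\dl,\dl)$, there are a
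solution $y$ and a symmetric noise with $\|e\|\le\dl$ such that
\[
\E\|w_{\hat a}-y\|^2>c\,\E\|u_p-y\|^2 .
\]
\end{thm}
\begin{proof}
Take $A$ as above and $\dl:=3\|A\one\|$. Let the averaging method return
$\frac12(w_0+w_\infty)$ if $f_\dl=4A\one$, return $w_0$ if
$f_\dl=2A\one$, and return $w_\infty$ otherwise. Consider two problems,
with equally likely signs:
\[
\text{(I)}\quad y=\one,\ \ e=\pm3A\one;\qquad\qquad
\text{(II)}\quad y=3\cdot\one,\ \ e=\pm A\one .
\]
In all four cases $\|u_p-y\|^2=m$.

For the minus sign, the coordinates of every $w_a$ lie in $[-2,0]$ in
problem (I) and in $[0,2]$ in problem (II). In both problems
$\|w_a-y\|^2\ge m$. For the plus sign both problems have the data
$4A\one$, so $\hat a$ has the same distribution in both. For these data
and every $a$, \eqref{gap} gives
\[
\|w_a-\one\|^2+\|w_a-3\cdot\one\|^2
=\sum_i\big(10-32\,\ell_i(a)(1-\ell_i(a))\big)\ge(m-1)(10-32\tau).
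\]
Hence the mean squared errors of $w_{\hat a}$ in (I) and (II) add up to
at least $m+(m-1)(5-16\tau)$. If $m$ is large and $\tau$ is small, this
exceeds $2cm$, and so one of the two errors exceeds $cm$.
\end{proof}

\section{Conclusion}
We have found the largest advantage in accuracy that averaging of
Tikhonov solutions can have over a single Tikhonov solution. For the
worst-case error, compared with the best fixed parameter, the factor is
1. For the mean squared error under symmetric noise, it is 2 compared
with the error-minimizing parameter. It is 3 compared with a randomized
parameter which must be computed from $A$, $f_\dl$ and $\dl$. No change
of $q$, of the function $a(t)$ or of the stopping rule in \eqref{dsm} and
\eqref{is1} can pass these limits. For scheme \eqref{is2} the factor 2
holds with the truncated singular value decomposition in place of
Tikhonov regularization. The constants are sharp for the class of all
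matrices and all averaging methods. We do not claim that \eqref{is1} with
the particular stopping rule of \cite{IR} attains them, and the best
constants for a prescribed matrix, such as the Hilbert matrix, are not
determined here.

\begin{thebibliography}{99}

\bibitem{AEHS} V. Albani, P. Elbau, M. V. de Hoop and O. Scherzer,
Optimal convergence rates results for linear inverse problems in Hilbert
spaces, Numer. Funct. Anal. Optim., 37 (2016), 521--540.

\bibitem{BY} P. C. Bellec and D. Yang, The cost-free nature of optimally
tuning Tikhonov regularizers and other ordered smoothers, Proc. 37th
International Conference on Machine Learning, 2020.

\bibitem{DFKU} P. S. Dhillon, D. P. Foster, S. M. Kakade and L. H. Ungar,
A risk comparison of ordinary least squares vs ridge regression, J. Mach.
Learn. Res., 14 (2013), 1505--1511.

\bibitem{DJ} D. L. Donoho and I. M. Johnstone, Ideal spatial adaptation
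by wavelet shrinkage, Biometrika, 81 (1994), 425--455.

\bibitem{HPR} U. H\"amarik, R. Palm and T. Raus, Extrapolation of
Tikhonov regularization method, Math. Model. Anal., 15 (2010), 55--68.

\bibitem{HG} M. Hanke and C. W. Groetsch, Nonstationary iterated Tikhonov
regularization, J. Optim. Theory Appl., 98 (1998), 37--53.

\bibitem{IR} S. W. Indratno and A. G. Ramm, Dynamical Systems Method for
solving ill-conditioned linear algebraic systems, Int. J. Comput. Sci.
Math., 2 (2009), 308--333.

\bibitem{Kin} S. Kindermann, Regularization of linear inverse problems by
rational Krylov methods, arXiv:2601.10389, 2026.

\bibitem{Kn} A. Kneip, Ordered linear smoothers, Ann. Statist., 22
(1994), 835--866.

\bibitem{MM} A. A. Melkman and C. A. Micchelli, Optimal estimation of
linear operators in Hilbert spaces from inaccurate data, SIAM J. Numer.
Anal., 16 (1979), 87--105.

\bibitem{PY} J. Peng and Y. Yang, On improvability of model selection by
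model averaging, J. Econometrics, 229 (2022), 246--262.

\bibitem{Ramm} A. G. Ramm, Dynamical Systems Method for Solving Operator
Equations, Elsevier, Amsterdam, 2007.

\bibitem{RH} T. Raus and U. H\"amarik, On the quasioptimal regularization
parameter choices for solving ill-posed problems, J. Inverse Ill-Posed
Probl., 15 (2007), 419--439.

\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University
Press, Princeton, 1970.

\bibitem{XZ} W. Xu and X. Zhang, From model selection to model averaging:
a comparison for nested linear models, arXiv preprint, 2022.

\end{thebibliography}
\end{document}
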